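# When Can a Fixed-Size Policy Solve Task and Motion Planning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy network maps the current state to an action and remembers nothing. Mao et al. (2023) bounded the size of such networks for discrete problems of small width, and suggested that no fixed-size network solves task and motion planning in general. We show that the answer depends on the robot's positioning error $\eta$ and the problem's clearance $\delta$, and that it changes at $\eta\approx\delta^2$. With $d$ degrees of freedom, $(\Theta(\eta/\delta^2))^d$ model queries per step are necessary and sufficient, up to polynomial factors. The same quantity is the price of turning a planner into a policy. Below the threshold, one randomized relational network of constant depth and breadth solves a PSPACE-hard family of problems along nearly shortest grid paths, though it may pause for a long time. We also prove an unconditional threshold for STRIPS that is sharp up to an additive logarithm.

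## 1 Introduction

Learned planning policies are usually feed-forward networks, applied afresh at every step. Mao et al. (2023) asked how large these networks must be, and gave upper bounds in terms of regression width. They expected that hard problems such as Sokoban and task and motion planning (TAMP) admit no fixed-size policy. They left continuous problems, and policies shared across domains, to future work.

Hardness of planning does not settle these questions, because a policy can store information in the world. Suppose a robot has $d$ degrees of freedom and a solution that stays $\delta$ away from obstacles. A grid of about $(1/\delta)^d$ cells suffices to plan on. Within one cell, the robot can reliably occupy about $(\delta/\eta)^d$ positions, all equivalent for the task. When $\eta\lesssim\delta^2$, its position inside a cell can name any other cell. The robot can then rehearse a plan without leaving its cell.

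Our main result, Theorem 3.3, shows that the ratio of these two counts determines the complexity of the policy, on both sides of the threshold. The lower bound needs no complexity assumption. It holds even for randomized policies that may deliberate forever.

There are three implications. First, the expectation about TAMP is false for a sufficiently steady robot, and polynomially small error is enough. Second, at the same precision, every efficient grid planner becomes an efficient deterministic policy that never pauses. Third, a single network solves all STRIPS domains given about one spare switch per state variable, and no fixed network manages with noticeably fewer.

Section 2 defines the models, and Section 3 states the matching bounds. Section 4 treats relational networks, and Section 5 discusses running time and scope.

## 2 Preliminaries: Planning Problems and Policies

**Finite problems.** A finite problem has states $\{0,1\}^N$, a set of $b\ge2$ actions, a transition function $f$, a set of goal states, and a non-goal initial state $s_0$. Inapplicable actions leave the state unchanged, and we pad $b$ to a power of two. We write $T$ for the length of a shortest plan. A *probe* names a pair $(s,a)$ and returns $f(s,a)$ and whether that state is a goal. Logarithms are binary.

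**TAMP problems.** Configurations lie in $X=[0,1]^d$ with the maximum norm. There is a finite set $\Sigma$ of modes, some of which are goals. Mode $\sigma$ has a free set $F_\sigma\subseteq X$. Each operation in a finite set $O$, such as grasping or cutting, is a partial map $(\sigma,x)\mapsto\sigma'$. Operations may be irreversible.

An action consists of an optional operation followed by a target $x'$. The robot moves in a straight line to a point within $\eta$ of $x'$, chosen by an adversary. It fails if the operation is undefined or if it leaves the current free set.

A problem has *clearance* $\delta$ if some error-free solution has two properties:

- The closed $\delta$-ball around each of its points is free. At an operation, this holds in both modes.
- Each operation has one value throughout the ball around the point where it is applied.

A probe names a mode and an axis-parallel box. It asks whether the box is free, or asks for the common value of an operation on the box, if there is one. The sets $\Sigma$ and $O$, the goal modes, and $d,\delta,\eta$ are known. We assume $\delta\le1/12$ and $0<\eta\le\delta/4$.

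**Policies.** A policy sees the current state, makes probes, and outputs an action. It keeps nothing between steps. It may use fresh coins, and a seed drawn once independently of the problem. Probabilities are over both. Its *cost* is the largest number of probes in one step. Cost is a lower bound on the size of any policy circuit that accesses the problem through probe gates.

## 3 Rehearsal Search and Slack

**Definition 3.1 (Slack).** A finite problem has *slack* $m$ if its state is extended by a word $w\in\{0,1\}^m$ that affects neither transitions nor goals. At each step the policy sees $(s,w)$, executes an action or waits, and chooses the next word. The initial word is arbitrary.

### 3.1 Rehearsal Search

Before executing an action $a$, Algorithm 1 follows an imagined random trajectory from $f(s,a)$. It executes $a$ only if that trajectory reaches a goal. Between steps, the imagined state $y$ is kept in $w$. When $w$ is too short to hold an arbitrary state, the trajectory is suspended only at *landmarks*, a set $\Lambda$ of states with short names.

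**Algorithm 1: Rehearsal search.** The parameters are $\Lambda,q,\theta,\varepsilon$.

```
REHEARSE(s, w):
  if w is idle:
      draw a uniformly;  y ← f(s, a)
      if y is a goal: return SUCCEED(a)
  else: (a, y) ← w
  repeat q times:
      with probability 1−θ: return (wait, idle)
      draw a′ uniformly;  y ← f(y, a′)
      if y is a goal: return SUCCEED(a)
      if y ∈ Λ:       return (wait, (a, y))
  return (wait, idle)

SUCCEED(a): return (a, idle) with probability ε, else (wait, idle)
```

Throughout, $\alpha\in(0,1]$, and $\varepsilon\le1/4$ is a power of two.

**Theorem 3.1.** Let $\Delta=\max(0,\,N+\log b+1-m)$. For suitable parameters, Algorithm 1 has cost at most $2$ if $\Delta=0$, and cost $O(2^\Delta(N+\log\frac1\varepsilon))$ otherwise. On every solvable problem, from every initial word, with probability at least $1-3\varepsilon$ it reaches a goal after executing at most $(1+\alpha)T$ actions.

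*Proof idea.* Let $u(s)$ be the probability that a rehearsal from $s$ succeeds. Each executed action shrinks $1/u$ by a factor $\theta$ in expectation. See Appendix A.1.

### 3.2 Compilation of a Planner

Algorithm 1 may wait for a long time. Waiting is unnecessary when an efficient planner exists. By a *$Q$-probe planner* we mean a deterministic algorithm that, from any state, makes at most $Q$ probes and either gives up or returns a valid plan with the states along it. Simply replanning at every step can cycle, so the policy must recover which plan it was following.

**Theorem 3.2.** With slack $m$, every $Q$-probe planner yields a deterministic policy of cost at most $(2^{\max(0,N-m)}+1)Q$. If the planner finds a plan of length $\ell$ from $s_0$, the policy reaches a goal within $\ell$ steps, from every initial word.

*Proof.* The word stores the first $\min(m,N)$ bits of a state, called the origin. At $(s,w)$, run the planner from $s$ and from every state with that prefix. Among all occurrences of $s$ on the returned plans, select one with the fewest remaining actions. Execute its next action and store the prefix of its origin. The same origin is considered at the next step, so the minimum number of remaining actions decreases. Initially it is at most $\ell$. ∎

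### 3.3 The Limits of Waiting

A randomized policy can eventually probe everything, even with no slack. Counting its total probes therefore gives no lower bound. The following lemma limits what it can do with the answers.

**Lemma 3.1.** Consider a Markov chain with $M$ non-absorbing states, a fixed start, and absorbing outcomes that include $0$ and $1$. Suppose each transition is produced by a randomized algorithm that reads at most $q$ bits of $z\in\{0,1\}^L$. For uniform $z$, the chain is absorbed at $z_1\oplus\dots\oplus z_L$ with probability at most
$$\tfrac12+qM/L.$$

*Proof idea.* The outcome has the same law as if each state drew just one transition, conditioned on these transitions forming no cycle. Such a forest reads at most $qM$ bits. See Appendix A.2.

### 3.4 Complexity of Continuous Problems

Let $\gamma$ be the power of two in $(\delta/2,\delta]$, and divide $X$ into cells of side $\gamma$. The states of the *cell problem* are pairs of a mode and a cell. An action either moves to a free cell that shares a face, or applies an operation that has one value on the cell and leaves it free. Thus
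$$N=\lceil\log|\Sigma|\rceil+d\log(1/\gamma),$$
and $b$ is $2d+|O|$ rounded up to a power of two.

**Lemma 3.2.** If a TAMP problem has clearance $\delta$, its cell problem is solvable. There is an $m$ with
$$2^{N-m}\le2|\Sigma|\,(16\eta/\delta^2)^d$$
such that any policy of cost $q$ for the cell problem with slack $m$ can be run on the robot. The resulting policy has cost $O(q+1)$ and never collides.

See Appendix A.3. Now put
$$R^+=4b|\Sigma|\left(\frac{16\eta}{\delta^2}\right)^d,\qquad R^-=\left(\frac{\eta}{5\delta^2}\right)^d .$$

**Theorem 3.3 (Square law).** For TAMP problems with clearance $\delta$ and error $\eta$, the following hold.

**(a)** One policy solves every problem with probability at least $1-3\varepsilon$, along a cell path within a factor $1+\alpha$ of the shortest. Its cost is $O(1)$ if $R^+\le1$, and $O(R^+(N+\log\frac1\varepsilon))$ otherwise.

**(b)** For every policy of cost $q$, there is a problem with six modes and four operations that it solves with probability at most $\frac12+2q/R^-$, however long it runs.

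**(c)** Every $Q$-probe planner for the cell problem, with $Q\ge1$, yields a deterministic policy of cost $O((1+R^+)Q)$ that takes no more steps than the planner's plan.

**(d)** There is a family of reversible problems that one planner solves with $O(d/\delta)$ probes and actions. Every policy of cost $q$ has, on some member, probability at most $2t(q+1)/R^-$ of succeeding within $t$ steps.

Parts (a) and (c) follow from Lemma 3.2 and Theorems 3.1 and 3.2, since $2^\Delta\le\max(1,R^+)$. Parts (b) and (d) are proved in Appendix A.4.

**Remark.** The upper bounds tolerate any error of size at most $\eta$. The lower bounds use only rounding to a fixed lattice, so they apply to an otherwise perfect robot with finite resolution.

## 4 Policy Realization

We now give the policy an explicit description of the problem, and ask for a network of fixed size.

### 4.1 Relational Neural Network Background

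Following Mao et al. (2023), $\mathrm{RelNN}[D,B]$ denotes the relational networks with $D$ layers and features on tuples of at most $B$ objects. The number of parameters does not depend on the number of objects.

We use one published fact. Every first-order formula with at most $B$ variables is computed, on inputs of all sizes, by a network in $\mathrm{RelNN}[D,B]$ for some $D$ (Luo et al., 2022; Mao et al., 2023, Lemma 4.1).

### 4.2 Compilation of Rehearsal Search

In a *box world*, a mode is an assignment to Boolean variables, and the goal is a literal. Each obstacle is a closed box, present when a given conjunction of literals holds. Each operation has a conjunctive precondition, a box on which it is available, and a set of literals as its effect. Box worlds contain STRIPS planning, so they are PSPACE-hard (Bylander, 1994).

The network receives this description, the mode, the binary digits of $x$, and fresh random bits.

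**Theorem 4.1.** There are absolute constants $D,B$ and a single network in $\mathrm{RelNN}[D,B]$ that realizes the policy of Theorem 3.3(a) on all box worlds with $R^+\le1$.

See Appendix B.1. If $b|\Sigma|\le2^{O(d)}$, the hypothesis holds whenever $\eta\le c\delta^2$, for a constant $c>0$.

### 4.3 A Threshold for Discrete Problems

Consider ground STRIPS problems with $N$ Boolean variables and $b$ actions, whose preconditions and effects are consistent sets of literals. Add *spare switches*: atoms that are initially false, irrelevant to the problem, and toggled one at a time by their own actions. The network outputs a set of allowed actions, and one of them is drawn uniformly.

**Theorem 4.2.** A single network in $\mathrm{RelNN}[O(1),2]$ reaches the goal with probability one in every solvable STRIPS problem, of every domain, given $N+2\lceil\log b\rceil+3$ spare switches.

For the converse, call a policy *logspace* if whether it allows an action can be decided in logarithmic space from the problem and the state. This includes every fixed formula of first-order logic with counting and order. It also includes fixed log-precision transformers with thresholded outputs (Merrill and Sabharwal, 2023).

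**Theorem 4.3.** For every logspace policy there is a constant $c$ with the following property. For infinitely many $N$, there is a solvable STRIPS problem with $N$ variables, polynomial size, and at least $N-c\log N$ spare switches, on which the policy does not reach the goal with probability one.

See Appendices B.2 and B.3. The lower bound does not rely on symmetry, so object identifiers do not remove it.

## 5 Problem Analysis and Results

Table 1 summarizes the thresholds. It assumes $b|\Sigma|\le2^{O(d)}$ for TAMP, and polynomially many actions for STRIPS.

| Task | Enough slack | Too little slack |
|---|---|---|
| Solve all TAMP problems | $\eta\le c\delta^2$: cost $O(1)$ | $\eta\ge10\delta^2$: cost $\Omega(2^d)$ |
| Compile a TAMP planner | $\eta\le c\delta^2$: constant overhead | $\eta\ge10\delta^2$: (cost + 1) × steps $=\Omega(2^d)$ |
| Solve all STRIPS problems | $N+O(\log N)$ switches: one network | $N-O(\log N)$ switches: no fixed network |

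*Table 1: Policy complexity on the two sides of each threshold.*

**Running time.** Outside an event of probability $2\varepsilon$, rehearsal takes $(b/\varepsilon)^{O(T/\alpha)}$ expected steps. Like blind search, it is exponential in the horizon.

It is faster with good proposals, at the price of the guarantee on path length. Suppose $\Delta=0$, and some memoryless rule reaches the goal within $H$ steps with probability $p$. Drawing actions from that rule gives $O(H^2/(\varepsilon p))$ expected steps. In particular, TAMP problems whose cell problem has a plan with $K$ operations take $(d|O|/\delta^d)^{O(K)}/\varepsilon$ steps. For fixed $K$, this is polynomial in the number of cells and operations. Appendix A.1 proves these bounds.

**Scope.** The TAMP model is kinematic, with finitely many modes and bounded error. Its lower bounds count probes. For networks that read an explicit description, our lower bound is Theorem 4.3, which concerns discrete problems and success with probability one. All results concern representation, and we make no claim that training finds these policies.

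## 6 Related Work and Conclusion

Jonsson and Bäckström (1996) showed that compact universal plans do not exist unless the polynomial hierarchy collapses. Bäckström and Jonsson (2012) and Feng and Zhong (2023) give related hardness results. These works do not treat slack as a resource. Width gives positive results for restricted classes (Mao et al., 2023; Bonet and Geffner, 2024). Logical expressiveness gives limits for networks without identifiers (Drexler et al., 2024). We know of no earlier matching bounds on policy complexity in terms of error and clearance.

Using the world as memory is an old idea (Peshkin et al., 1999), recently revisited by He and Wu (2026). Drexler et al. (2026) study planning policies with explicit registers. Moore (1990) computes with the digits of a continuous state, and Braverman et al. (2015) relate noise to memory capacity.

Several of our tools are classical:

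- Gill (1977) simulates nondeterministic space by repeated random trials.
- Weighting actions by their probability of success underlies linearly solvable control (Todorov, 2006).
- Ullman and Yannakakis (1991) hit long paths with random landmarks.
- Retaining the best plan found so far appears in rollout algorithms (Bertsekas et al., 1997).
- Lemma 3.1 uses the forest formula for Markov chains, and Theorem 4.3 adapts the delayed diagonalization of Žák (1983).

**Conclusion.** The worst-case cost of a policy is the number of states in the problem divided by the number of states it can freely use as memory. In continuous problems this ratio is $(\Theta(\eta/\delta^2))^d$. It remains open whether deterministic policies attain the bound of Theorem 3.3(a), and whether Theorem 4.3 extends to policies with a small probability of failure.

# Appendix

Appendix A proves the bounds on cost. Appendix B proves the results about networks.

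## A Proofs for Probe Complexity

### A.1 Proof of Theorem 3.1: Rehearsal Search

Let $\theta$ be the largest power of two that is at most $(\varepsilon/b)^{1/\alpha}$. Call a trajectory $y_0,\dots,y_\ell$ *admissible* if $y_\ell$ is its only goal state, and every $q$ consecutive states among $y_1,\dots,y_{\ell-1}$ include a landmark.

**Landmarks.** Fix a shortest plan from $s_0$. We choose $\Lambda$ and $q$ so that this plan is admissible with probability at least $1-\varepsilon$.

If $\Delta=0$, take $\Lambda=\{0,1\}^N$ and $q=1$. If $\Delta>N$, take $\Lambda=\emptyset$ and $q=2^N$, and treat every word as idle. In both cases the plan is always admissible.

Otherwise, let $k$ be the least even integer with $k\ge N+\log(8/\varepsilon)$. The seed is a $k$-wise independent function $h:\{0,1\}^{N-\Delta}\to\{0,1\}^\Delta$, such as a truncated random polynomial of degree less than $k$ over $\mathrm{GF}(2^N)$. Put
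$$\Lambda=\{(v,h(v)):v\in\{0,1\}^{N-\Delta}\},\qquad q=5k\,2^\Delta .$$

Take any $q$ distinct states and group them by $v$. Each group contains at most one landmark. The number $Y$ of landmarks is therefore a sum of $k$-wise independent indicators, with mean $\mu=5k$.

For even $k\ge4$, such sums satisfy
$$\Pr[|Y-\mu|\ge\lambda]\le8\left(\frac{k\mu+k^2}{\lambda^2}\right)^{k/2}$$
(Bellare and Rompel, 1994). Hence $\Pr[Y=0]\le8(6/25)^{k/2}\le\varepsilon2^{-N}$. The shortest plan has distinct states and at most $2^N$ windows, so a union bound proves the claim.

Whenever the word is used, it holds a flag, an action and a landmark name. This takes $1+\log b+N-\Delta\le m$ bits. The cost is at most $q+1$.

**The initial word.** A *trial* lasts until the policy next writes idle. Each step ends the trial with probability at least $1-\theta$, so its expected length is at most $1/(1-\theta)$.

The initial word may describe a spurious trial in progress. That trial executes an action with probability at most $\varepsilon$. We exclude this event and the failure of the landmarks, which together have probability at most $2\varepsilon$. We may then start from $(s_0,\text{idle})$.

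**Progress.** Let $u(y)$ be the sum of $(\theta/b)^\ell$ over all action sequences from $y$ whose trajectory is admissible, where $\ell$ is the length. This is the probability that an imagined trajectory started at $y$ reaches SUCCEED. Thus $u\le1$, and $u(s_0)\ge(\theta/b)^T$.

Every suffix of an admissible trajectory is admissible. So, for a non-goal state $s$,
$$Z(s):=\frac1b\sum_a u(f(s,a))\ \ge\ \frac{u(s)}{\theta}.$$

Suppose $u(s)>0$. A trial at $s$ executes $a$ with probability $\varepsilon u(f(s,a))/b$. Some action is therefore executed almost surely, and it is $a$ with probability $u(f(s,a))/(bZ(s))$. The next state $s'$ has $u(s')>0$, and
$$\mathbb E\,\frac1{u(s')}\le\frac1{Z(s)}\le\frac\theta{u(s)}.$$

Let $W_t=1/u(s_t)$ if a $t$-th action is executed and leads to $s_t$, and let $W_t=0$ otherwise. By induction, $\mathbb EW_t\le\theta^t/u(s_0)$. Since $W_t\ge1$ whenever it is nonzero,
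$$\Pr[\text{at least } t \text{ actions are executed}]\le\theta^{t-T}b^T.$$

This tends to zero, so a goal is reached almost surely. For $t>(1+\alpha)T$, it is at most $(\theta^\alpha b)^T\le\varepsilon$. ∎

**Time bounds.** By Wald's identity, the expected time spent at $s$ before the next action is at most $1/((1-\theta)\varepsilon Z(s))$. Summing over executed actions bounds the expected total by
$$\frac1{\varepsilon(1-\theta)^2\,u(s_0)}.\tag{1}$$
This gives the first bound of Section 5.

When $\Delta=0$, the derivation of (1) remains valid for any $\theta<1$ and any action probabilities that depend on the state. Given a rule that succeeds within $H$ steps with probability $p$, take $\theta=1-1/(2H)$. Then $u(s_0)\ge p/2$, and (1) is at most $8H^2/(\varepsilon p)$.

For the last bound, let $V=\gamma^{-d}$ and $H_0=4dV^2$. A walk in uniformly random directions reaches any given cell of its component in expected time at most $2dV^2$ (Aleliunas et al., 1979). It therefore does so within $H_0$ steps with probability at least $1/2$.

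Let the rule choose a uniform operation with probability $1/(2H_0)$, and a uniform direction otherwise. It reaches the next required cell and applies the required operation with probability at least $1/(8H_0|O|)$. We may thus take $p=(8H_0|O|)^{-K}$ and $H=K(H_0+1)$.

### A.2 Proof of Lemma 3.1: Parity

Add a new absorbing outcome, entered at each step with probability $\kappa>0$. The original absorption probabilities are the limits as $\kappa\to0$, so it suffices to treat the modified chain.

We use the forest formula (Freidlin and Wentzell, 1984, Chapter 6, Lemma 3.3; Wilson, 1996):

> In a finite chain that is absorbed almost surely, let each non-absorbing state independently draw one outgoing arrow according to its transition law. Condition on the arrows containing no cycle or loop. The outcome reached by following arrows from a state then has the chain's absorption law from that state.

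Draw the arrows by running each state's algorithm once, with independent coins. Use the same coins for all $z$.

Let $E_z$ be the event that the arrows for $z$ have no cycle or loop. It has probability at least $\kappa^M$. Let $S_i(z)$ be the event that one of these $M$ runs reads bit $i$, and put $\rho_i(z)=\Pr[S_i(z)\mid E_z]$. The runs read at most $qM$ bits in total, so
$$\sum_{i=1}^L\rho_i(z)\le qM.\tag{2}$$

Let $z^i$ be $z$ with bit $i$ flipped. Runs on $z$ and $z^i$ agree until they read that bit. Hence $S_i(z)=S_i(z^i)$, and outside this event all arrows agree. It follows that
$$E_z\setminus S_i(z)=E_{z^i}\setminus S_i(z^i).$$
Conditioned on this event, the outcome has the same law $\nu$ for both inputs.

Write $g(z)$ for the probability of absorption at the parity of $z$. The forest formula gives $g(z)\le\nu(\mathrm{parity}(z))+\rho_i(z)$, and likewise for $z^i$. The two parities differ, so
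$$g(z)+g(z^i)\le1+\rho_i(z)+\rho_i(z^i).$$
If the conditioning event has probability zero, both $\rho_i$ equal one, and the inequality still holds.

Averaging over $z$ and $i$ and applying (2) proves the lemma. ∎

### A.3 Proof of Lemma 3.2: Slack from Clearance

Fix a solution of clearance $\delta$. A closed cell containing one of its points lies in the $\delta$-ball around that point. The cell is therefore free, and it admits any operation applied at that point.

The cells containing any given point are connected through shared faces. Each motion is a connected set, so the cells it meets are also connected through shared faces. This gives a plan for the cell problem.

Let $j$ be the largest integer with $\gamma2^{-j}>2\eta$. We have $j\ge0$, because $\gamma>\delta/2\ge2\eta$. Divide each cell into $2^{dj}$ equal subcubes, and put $m=dj$. Maximality gives $2^{-j}\le4\eta/\gamma$, so
$$2^{N-m}\le2|\Sigma|(4\eta/\gamma^2)^d\le2|\Sigma|(16\eta/\delta^2)^d .$$

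The robot reads $s$ from its mode and cell, and $w$ from its subcube. It runs the finite policy, and finds the next state with one more probe of the cell problem. Each such probe needs at most two TAMP probes.

It applies the selected operation if that operation is available in the cell problem. It then aims at the centre of the subcube that represents the new word in the next cell. The error is less than half the side of a subcube, so the robot lands in the intended one. Its motion stays within one free cell, or within two free cells sharing a face, whose union is convex. ∎

### A.4 Proof of Theorem 3.3(b) and (d): Lower Bounds

Let $k=\lfloor1/(3\delta)\rfloor$, so that $k\ge\max(4,\,1/(4\delta))$. The *blocks* are the disjoint cubes
$$3\delta v+[0,2\delta]^d,\qquad v\in\{0,\dots,k-1\}^d .$$
List them as $B_0,\dots,B_{L+1}$ along a Hamiltonian path of the grid. Then $L=k^d-2\ge k^d/2$.

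The adversary rounds every target to the lattice of spacing $2\eta$ through the centre of $B_0$. This causes error at most $\eta$. The number of lattice points in $B_0$ is
$$M\le(\delta/\eta+1)^d\le(5\delta/(4\eta))^d,$$
and therefore
$$M/L\le2/R^-.\tag{3}$$

In both parts, we fix the policy's seed and bound its average success over a family of problems. Averaging over seeds then yields a single bad problem.

**Part (b).** For $0\le i\le L$, let $D_i$ be the convex hull of $B_i\cup B_{i+1}$. It is a box, and $D_i$ and $D_{i'}$ are disjoint when $|i-i'|\ge2$.

For each $z\in\{0,1\}^L$, define a problem with modes *start*, *goal*, and the four pairs $(\lambda,\pi)\in\{0,1\}^2$. Its free sets are
$$F_{\rm start}=B_0,\qquad F_{\rm goal}=X,\qquad F_{(\lambda,\pi)}=\bigcup_{i\equiv\pi\ (\mathrm{mod}\ 2)}D_i .$$
The robot begins at the centre of $B_0$ in mode *start*. The operations are:

- For each $\beta\in\{0,1\}$, $\mathit{commit}_\beta$ changes *start* to $(\beta,0)$ on $B_0$.
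- On $B_i$ with $1\le i\le L$, *switch* changes $(\lambda,\pi)$ to $(\lambda\oplus z_i,\,1-\pi)$.
- On $B_{L+1}$, *finish* changes $(0,\pi)$ to *goal*.

After $\mathit{commit}_\beta$, the robot can pass between the components $D_{i-1}$ and $D_i$ only by switching in $B_i$. In component $D_i$ it therefore has $\lambda=\beta\oplus z_1\oplus\dots\oplus z_i$.

So the goal is reachable exactly when $\beta$ is the parity of $z$. In that case, the path through the block centres is a solution of clearance $\delta$.

Only probes about *switch* depend on $z$. A box on which *switch* is everywhere defined lies within one block. Each probe can thus be answered by reading at most one bit of $z$.

Before it commits, the robot follows a Markov chain on $M$ lattice points. The absorbing outcomes are the two commitments and failure. Lemma 3.1 and (3) bound its average success by $\frac12+2q/R^-$.

**Part (d).** The modes are *in*, *out* and *goal*, and every free set is $X$. On $B_0$, *switch* exchanges *in* and *out*. In problem $i\in\{1,\dots,L+1\}$, the robot begins at the centre of $B_i$ in mode *in*, and *finish* exchanges *out* and *goal* on $B_i$.

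These problems are reversible and have clearance $\delta$. The planner goes to the cell containing the centre of $B_0$, switches, returns to its starting cell, and finishes. Checking and executing this plan takes $O(d/\delta)$ probes and actions.

Every successful run begins some step at a lattice point $v\in B_0$ in mode *in*. Let $g(v,i)$ be the probability of succeeding within $t$ steps from that state. The policy is memoryless, so its success probability on problem $i$ is at most $\sum_vg(v,i)$.

Run the policy from $v$ for $t$ steps on the problem in which *finish* is nowhere defined. Say that it *touches* $i$ if it probes *finish* on a box inside $B_i$, or attempts *finish* in $B_i$. It touches at most $t(q+1)$ indices.

With the same coins, the run on problem $i$ is identical until $i$ is touched, and it cannot succeed earlier. Hence $\sum_i g(v,i)\le t(q+1)$. The average success is at most $Mt(q+1)/(L+1)$, and (3) completes the proof. ∎

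## B Proofs for Policy Circuit Complexity

### B.1 Proof of Theorem 4.1: Box Worlds

The objects are the coordinates, ordered bit positions, mode variables, obstacles, actions and coins. Relations give the literals and the binary digits of box corners and of $x$.

Further static relations give the action codes, assign subcube bits to the fields of $w$, and mark the coins used for each random choice. They depend only on the dimensions and on $\delta,\eta,\varepsilon,\alpha$.

Comparing binary numbers, and adding or subtracting one unit, are first-order definable from the order on bit positions. A cell meets an obstacle exactly when their intervals overlap in every coordinate. It lies in an operation's box exactly when containment holds in every coordinate. Checking and applying a set of literals is also first-order. So fixed formulas define $f$ and the goal test of the cell problem.

Since $R^+\le1$, we have $\Delta=0$ and $q=1$, and no seed is needed. One step consists of at most three evaluations of $f$ and a constant number of case distinctions. Uniform actions are read from random bits. Events of probability $\theta$ or $\varepsilon$ are conjunctions of marked coins.

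Each target coordinate consists of the new cell's digits, then the new subcube's digits, then a final $1$. Thus fixed first-order formulas define the selected operation and every digit of the target. The fact quoted in Section 4.1 gives the network. ∎

### B.2 Proof of Theorem 4.2: STRIPS Upper Bound

The objects are the variables, the actions, and $\lceil\log b\rceil$ bit positions. Binary relations give the preconditions, effects and distinct codes of the actions. Unary relations give the state and the goal.

The switches form a copy $y$ of the state, two code registers, and three phase bits. Write $a$ and $a'$ for the actions named by the registers. An unused code counts as inapplicable. The allowed actions are as follows, and every phase change toggles a single bit.

| Phase | Allowed actions |
|---|---|
| 000 | Toggle any bit of $a$. If $a$ is applicable in $s$, also allow going to 001. |
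| 001 | Toggle any bit where $y$ differs from $f(s,a)$. If there is none, go to 011. |
| 011 | Toggle any bit of $a'$, or go to 010. If $a'$ is applicable in $y$, also allow going to 111. |
| 111 | Toggle any bit of $y$ that contradicts an effect of $a'$. If there is none, go to 011. |
| 010 | If $y$ is a goal and some effect of $a$ fails in $s$, execute $a$. Otherwise go to 000. |

In phase 011, $y$ is always reachable from $f(s,a)$. So $a$ is executed only if $f(s,a)$ is solvable. Afterwards all effects of $a$ hold, and the policy returns to 000. The real state therefore stays solvable.

From every reachable configuration, some allowed run returns to 000 or reaches the goal. From 000, some allowed run rehearses a shortest plan and executes its first action. Hence the goal is reachable from every reachable configuration of this finite Markov chain, and it is reached with probability one.

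Finally, the first register $A$ names action $x$ exactly when
$$\forall j\,\bigl(\mathit{bit}(j)\to(\mathit{code}(x,j)\leftrightarrow A(j))\bigr).$$
The second register is treated in the same way. Every other test combines unary properties and a binary relation between one action and one variable. Two logical variables, reused, therefore suffice, and Section 4.1 gives breadth two. ∎

### B.3 Proof of Theorem 4.3: STRIPS Lower Bound

Fix a logspace policy $\Pi$.

**Problems that run a machine.** Let $U$ be a nondeterministic machine with two binary work tapes, restricted to $j$ and $c_0\lceil\log j\rceil$ cells. It starts with $j$ written on the second tape and a bit $\beta$ in its finite control.

Define a STRIPS problem $P(U,j)$ with $j$ spare switches. Its variables encode the tape cells, the head positions in binary, and the control state. It has $j+O(\log j)$ variables.

Initially, apart from toggles, just two actions are applicable. They irreversibly select $\beta$ and start the machine. The remaining actions perform machine transitions, with one action for each transition and pair of head positions. The goal is acceptance. Thus selecting $\beta$ keeps the problem solvable exactly when $U$ accepts $(j,\beta)$.

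For $j$ sufficiently large relative to $U$ and $c_0$, the description has length at most $j^3$. It can be generated in $O(\log j)$ space, with an absolute constant.

**Predicting the policy.** Let $C(j)$ be the set of bits that $\Pi$ selects with positive probability on $P(U,j)$. Before that selection, only the switches change.

A nondeterministic machine can therefore verify $\beta\in C(j)$ by storing the switches and guessing allowed toggles until selecting $\beta$ is allowed. It regenerates bits of the description when they are needed. This takes $j$ cells and $O(\log j)$ further space. For large $j$, the latter constant depends only on $\Pi$, so we can fix a sufficient $c_0$ before choosing $U$.

**Diagonalization.** Put $j_k=2^{3^k}$. By the recursion theorem, $U$ may use its own description. For $j_k<j\le j_{k+1}$, it behaves as follows:

- If $j<j_{k+1}$, it accepts $(j,\beta)$ exactly when $\beta\in C(j+1)$. The one extra switch is stored on the second tape.
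- If $j=j_{k+1}$, it decides deterministically whether $0\in C(j_k+1)$. If so, it accepts only $\beta=1$. Otherwise it accepts only $\beta=0$.

By Savitch's theorem, the second case needs $O(j_k^2)$ space. For large $k$, this fits in $j=j_k^3$ cells.

Take a large $k$, and suppose $\Pi$ succeeds with probability one on every solvable $P(U,j)$ in this interval. Let $\beta^*$ be the unique bit accepted at $j_{k+1}$. The policy must eventually select a bit, and it can never select a dead end. Hence $C(j_{k+1})=\{\beta^*\}$.

If $C(j+1)=\{\beta^*\}$ and $j>j_k$, then $U$ accepts only $\beta^*$ at $j$, so $C(j)=\{\beta^*\}$. Downward induction gives $C(j_k+1)=\{\beta^*\}$. But $\beta^*=1$ exactly when $0\in C(j_k+1)$, which is a contradiction.

So $\Pi$ fails on a solvable problem in every sufficiently late interval. That problem has $j$ switches and $N$ variables, where $j\le N\le j+c\log j$ for a constant $c$. Hence $j\ge N-c\log N$. ∎
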